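# TECHNOLOGIES THAT GUARANTEE LINEAR PRICES IN DECENTRALIZED MARKET PROBLEMS WITH INTEGRALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market participants with totally unimodular problems can be coordinated by linear prices if they share one good, but in general not if they share two. We determine all rational mixed-integer technologies, i.e., constraint matrices together with output matrices, for which every feasible market has a competitive equilibrium, whatever the number of participants and whatever their linear costs, finite bounds and right-hand sides. It suffices to test markets with four participants, and three are not enough. An indecomposable integer technology has this property exactly if its goods are substitutes after a change of basis. Equivalently, it has only $r(r+1)$ elementary output changes, where $r$ is the dimension of its output space. For totally unimodular integer technologies whose goods are variables, we obtain two obstructions, on two and on three goods. This characterizes the sets of arcs that can be shared in a flow network.

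*Key words and phrases.* Mixed-integer programming, Competitive equilibrium, Linear prices, Substitutes, Graver bases.

## 1. INTRODUCTION

In a decentralized market problem, price-taking participants optimize individually and are linked only by a market clearing constraint. For convex participants, multipliers of this constraint are linear prices that support a competitive equilibrium. Integral decisions, such as the commitment of a power plant, can destroy these prices (O'Neill et al. 2005; Scarf 1994).

Whether a given market has an equilibrium can be read off from the convexified problem of a central planner (Bikhchandani and Mamer 1997; Harks 2019; Hümbs, Martin, and Schewe 2022). Hümbs, Martin, and Schewe also give a guarantee that depends only on the constraint matrices. If these are totally unimodular and each participant is coupled through one variable, then every feasible market has an equilibrium. Their examples are flows with one shared arc and assignments with one shared machine, and they show that a second coupling constraint can destroy total unimodularity. This leaves the question of which matrices do come with such a guarantee. For instance, which sets of arcs of a network can be shared?

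In economics, guarantees are stated for classes of valuations. Gross substitutes are sufficient (Kelso and Crawford 1982), and they form a maximal class once all unit-demand valuations are admitted (Gul and Stacchetti 1999). The Unimodularity Theorem states that concave valuations with prescribed directions of demand change guarantee an equilibrium exactly if these directions form a unimodular set (Baldwin and Klemperer 2019; Danilov, Koshevoy, and Murota 2001; Tran and Yu 2019). Many such sets cannot be turned into substitutes by a change of basis. For recent developments see Jagadeesan and Teytelboym (2024) and Lang and Yang (2026).

On the level of matrices, special cases are known. Evans, Jarvis, and Duke (1977), Truemper and Soun (1979), and Soun and Truemper (1980) characterize unimodular multicommodity networks with a joint capacity on every arc and reduce them to a single commodity. Bernstein and O'Neill (2017) classify unimodular hierarchical models, whose matrices include coupled copies of one block. Santos and Sturmfels (2003) show that the Graver bases of such coupled copies stabilize after a number of copies that depends on the block.

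In this article, we answer the question for arbitrary rational mixed-integer problems in which the participants may choose their costs, finite bounds and right-hand sides freely. We do not assume total unimodularity, a complete linear description, or concavity. We show that the guarantee forces every indecomposable discrete part of the problem to be a system of substitutes up to a change of basis. We also show that a failure is always visible with four participants, regardless of the number of goods and variables. To the best of our knowledge, no such classification has been given before.

We then specialize to totally unimodular participants and determine the sets of arcs that can be shared. Finally, we apply the results to models from power markets.

## 2. TECHNOLOGIES THAT GUARANTEE LINEAR PRICES

This section contains the classification, Theorem 1, and a counting test, Theorem 2. After proving them we show that the number four in Theorem 1 cannot be lowered.

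A *technology* consists of matrices $A\in\mathbb Q^{q\times m}$ and $B\in\mathbb Q^{T\times m}$ and a set $I\subseteq\{1,\dots,m\}$ of integer variables. At prices $\pi\in\mathbb R^T$, participant $n\in\{1,\dots,N\}$ solves

$$
\max_{x_n}\ \pi^\top Bx_n-c_n^\top x_n\quad\text{s.t.}\quad Ax_n=b_n,\quad \ell_n\le x_n\le u_n,\quad (x_n)_I\in\mathbb Z^I. \tag{1}
$$

Here $c_n,b_n,\ell_n,u_n$ are real vectors and $Bx_n$ is the output. Inequalities are modeled by slack variables. For a demand $d\in\mathbb R^T$, the market clearing constraint is

$$
\sum_{n=1}^N Bx_n=d. \tag{2}
$$

**Definition 1** (Safe technology). *A market is feasible if the participants have feasible points that satisfy (2). A competitive equilibrium consists of prices $\pi$ and optimal solutions of the problems (1) that satisfy (2). A technology is $N$-safe if every feasible market with $N$ participants has a competitive equilibrium. It is safe if it is $N$-safe for all $N$.*

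Markets with several technologies are covered as well. One places the matrices $A$ along a diagonal and the matrices $B$ side by side. A participant of the combined technology amounts to one participant of each type, and unwanted ones can be fixed to zero.

We need some terms for a subspace $L\subseteq\mathbb R^m$. Its *support* is the union of the supports of its vectors. A *section* of $L$ is a subspace $L(X)=\{z\in L:\operatorname{supp}z\subseteq X\}$. A *circuit* is a vector that spans a one-dimensional section, i.e., a nonzero vector of minimal support. Every subspace is spanned by its circuits. We call $L$ *connected* if it is not the direct sum of two nonzero subspaces with disjoint supports.

For a technology we put

$$
K=\{z\in\ker A: z_I\in\mathbb Z^I\},\qquad K_0=\{z\in\ker A:z_I=0\},\qquad V=BK_0 .
$$

**Definition 2** (Blocks). *Write $\ker A$ as a direct sum of nonzero connected subspaces $Z_j$ with disjoint supports, called blocks. A block is continuous if $Z_j\subseteq K_0$. Otherwise it is discrete if $B(Z_j\cap K_0)=\{0\}$, and mixed if not. A technology with one block is indecomposable.*

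The blocks correspond to components of the column matroid of $A$. In a discrete block, the integer variables determine the output.

We write $h\sqsubseteq g$ if each $h_e$ lies between $0$ and $g_e$. A vector $g\in K$ with $g_I\ne0$ is *primitive* if every $h\in K$ with $h\sqsubseteq g$ satisfies $h_I\in\{0,g_I\}$. If all variables are integral, the primitive vectors form the Graver basis of $A$. By induction on $\|z_I\|_1$, every $z\in K$ with $z_I\neq0$ is a sum of primitive vectors $g\sqsubseteq z$.

**Definition 3** (Elementary output changes). *For a discrete block $Z_j$ let*
$$D_j=\{Bg: g\in Z_j\text{ primitive}\}\setminus\{0\},\qquad r_j=\dim BZ_j .$$
*Let $D$ be the union of the sets $D_j$.*

We write $\mathbb ZD$ for the group generated by $D$. The set $D$ is *unimodular* if $\mathbb ZD'=\mathbb ZD\cap\operatorname{span}D'$ for all $D'\subseteq D$. By a *root system* we always mean one of type $A_r$, i.e., a set of *roots*
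$$\{v_a-v_b: 0\le a,b\le r,\ a\ne b\}$$
with affinely independent points $v_0,\dots,v_r$ and $r\geq 0$. Root systems are unimodular. In the basis $v_1-v_0,\dots,v_r-v_0$, the roots are the signed unit vectors and the differences of two unit vectors. These are the demand changes of strong substitutes, the multi-unit form of gross substitutes (Baldwin and Klemperer 2019).

**Theorem 1.** *For every technology the following statements are equivalent.*

1. *The technology is safe.*
2. *The technology is 4-safe.*
3. *The following three conditions hold.*
   - *(a) No block is mixed, and $V\cap\operatorname{span}D=\{0\}$.*
   - *(b) For every discrete block, $D_j$ is a root system.*
   - *(c) The set $D$ is unimodular.*

*In this case every feasible market also has an equilibrium if the linear costs are replaced by real-valued separable convex costs.*

**Theorem 2.** *Every discrete block satisfies $|D_j|\ge r_j(r_j+1)$, with equality if and only if $D_j$ is a root system. In particular, an indecomposable technology with only integer variables is safe if and only if $|D|=r(r+1)$, where $r=\dim B(\ker A)$.*

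We compare these results with the Unimodularity Theorem. Condition (c) is the one that theorem leads one to expect, and our proof of sufficiency follows its known proofs. However, that theorem admits every unimodular set, and its counterexamples use a number of participants that grows with the number of goods. The main new statements are the necessity of (b) and the bound four.

Every unimodular set still occurs up to signs, by taking $A=0$ and its vectors as the columns of $B$. By (b), a safe technology can produce a set other than a root system only through several independent blocks. The inequality in Theorem 2 is the reverse of the bound of Heller (1957), by which a unimodular set of rank $r$ has at most $r(r+1)$ nonzero vectors.

We prove both theorems through seven lemmas. For a section $F$ of $\ker A$ let $\Gamma(F)=B(K\cap F)$, and let $\Gamma=BK$. Since $F$ is rational, $\Gamma(F)$ spans $BF$. For a discrete block we have $\Gamma(Z_j)=\mathbb ZD_j$. A subgroup $H\subseteq\Gamma$ is *saturated* if $H=\Gamma\cap\operatorname{span}H$. The idea of the first lemma is that one participant can represent a whole section.

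**Lemma 1.** *Let the technology be 4-safe, let $F_1,\dots,F_4$ be sections of $\ker A$, and let $\delta\in D$. Then the groups $\Gamma(F_1)+\dots+\Gamma(F_4)$ and $\mathbb Z\delta+\Gamma(F_2)+\Gamma(F_3)+\Gamma(F_4)$ are saturated.*

*Proof.* Let $d=Bw=\sum_nBy_n$ with $w\in K$ and $y_n\in F_n$. Each $y_n$ is a convex combination of finitely many points of $K\cap F_n$. Let $M$ bound the absolute values of the entries of all these points and of $w$.

Participant $n$ has $b_n=0$, and has bounds $\pm M$ and cost zero on $\operatorname{supp}F_n$. For $n\le3$ the other variables are fixed to zero. For $n=4$ each other variable $e$ lies between $0$ and $w_e$ and has cost $\operatorname{sign}w_e$. All feasible points have nonnegative cost, and those of cost zero lie in $K\cap F_n$. The market is feasible, since participant 4 can choose $w$ and the others $0$.

In an equilibrium $(\pi,\hat x)$ we have $\pi^\top B\hat x_n-c_n^\top\hat x_n\ge\pi^\top By_n$ for all $n$. Summing these inequalities shows that all costs vanish. Hence $d\in\sum_n\Gamma(F_n)$.

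For the second group, let $\delta=Bg$ with $g$ primitive in a discrete block. After subtracting an integral multiple of $\delta$ from $d$, we can take $y_1=\theta g$ with $0\le\theta<1$. Give participant 1 cost zero and the bounds $x_1\sqsubseteq g$. Its possible outputs are $0$ and $\delta$, and the same argument applies. $\square$

The next two lemmas express connectivity. The first also follows from the path theorem of Tutte (1958), and the second is a form of ear decomposition. We include direct proofs.

**Lemma 2.** *If $U$ and $U'$ are proper subspaces of a connected space $L$, then some circuit of $L$ lies outside $U\cup U'$.*

*Proof.* Take a basis of $L$ in reduced echelon form, so that each basis vector has a pivot coordinate on which the others vanish. Join two basis vectors if their supports meet. This graph is connected because $L$ is.

Let $g_0,\dots,g_k$ be a shortest path from a basis vector outside $U$ to one outside $U'$. Then $g_1,\dots,g_k\in U$ and $g_0,\dots,g_{k-1}\in U'$. Choose $f_i\in\operatorname{supp}g_{i-1}\cap\operatorname{supp}g_i$. As the path is shortest, all its other vectors vanish at $f_i$.

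Up to scaling there is thus exactly one nonzero combination $h=\sum_i\lambda_ig_i$ that vanishes at all $f_i$, and all its coefficients are nonzero. So $h\notin U\cup U'$. A vector of $L$ with support in $\operatorname{supp}h$ vanishes at the $f_i$ and at the pivots of the basis vectors off the path. It is therefore a multiple of $h$, and $h$ is a circuit. $\square$

**Lemma 3.** *Let $W\neq\{0\}$ be a connected section of a connected space $L$, and let $U\supseteq W$ be a proper subspace of $L$. Then $L$ has a connected section $W'\supset W$ with $\dim W'=\dim W+1$ and $W'\not\subseteq U$.*

*Proof.* Let $X=\operatorname{supp}W$, and let $\rho$ set the coordinates in $X$ to zero. Its kernel in $L$ is $W$, so $\rho(U)\ne\rho(L)$. Decompose $\rho(L)$ into connected summands with disjoint supports, and choose a summand $L_1\not\subseteq\rho(U)$.

If $L_1\subseteq L$, then $L$ is the direct sum of $L_1$ and the section on the remaining coordinates. This section contains $W$, which contradicts connectivity. Hence Lemma 2 yields a circuit $h$ of $L_1$ outside $\rho(U)$ and outside $L$. The section
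$$W'=L(X\cup\operatorname{supp}h)=\{z\in L:\rho(z)\in\mathbb Rh\}$$
has dimension $\dim W+1$ and is not contained in $U$.

Suppose that $W'=W_1\oplus W_2$ with nonzero summands of disjoint support. Both parts of a vector of $W$ lie in $W$, since $W$ is a section. As $W$ is connected, we may assume $W\subseteq W_1$, and so $W=W_1$. Then $W_2=\rho(W_2)=\mathbb Rh$, contrary to $h\notin L$. $\square$

Consider a discrete block $Z_j$ with $r=r_j\ge1$. Start with a line $W_1$ spanned by a circuit outside $\ker B$, and apply Lemma 3 repeatedly with $U=\{z\in Z_j:Bz\in BW_i\}$. We obtain connected sections
$$W_1\subset\dots\subset W_r=W,\qquad\dim W_i=i,$$
such that $B$ maps $W$ bijectively onto $BZ_j$. We call $W$ a *core* of the block and identify it with its image. Supports and coordinates continue to refer to the $m$ variables.

Since $W\cap K_0=\{0\}$, the group $\Lambda=\Gamma(W)$ is a lattice. We scale each circuit of $W$ so that it generates the lattice points on its line. Let $C(W_i)$ be the set of scaled circuits of $W_i$, with both signs. They are primitive, so $C(W)\subseteq D_j$.

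The following lemma is the main step. Its three hypotheses serve Theorems 1, 2 and 4, respectively.

**Lemma 4.** *Every core satisfies $|C(W)|\ge r(r+1)$. Moreover, $C(W)$ is a root system under each of the following hypotheses.*

- *(H1) The technology is 4-safe.*
- *(H2) $|D_j|=r(r+1)$.*
- *(H3) The matrix with columns $D_j$ has all minors of order at most three in $\{0,\pm1\}$.*

*Proof.* Fix $1\le i<r$. Choose a coordinate $e$ that vanishes on $W_i$ but not on $W_{i+1}$, and let $X=\{x\in C(W_{i+1}):x_e>0\}$. Then $C(W_{i+1})$ is the disjoint union of $C(W_i)$, $X$ and $-X$. By Lemma 2, applied to $W_i$ and $\operatorname{span}X$, the set $X$ spans $W_{i+1}$. Thus $|X|\ge i+1$, and summing gives the inequality. Under (H2) it follows that $D_j=C(W)$ and that $X$ is linearly independent.

Call a set of linearly independent circuits *good* if it generates all points of $\Lambda$ in its span. Under (H1), every such set of size at most four is good by Lemma 1. Under (H3), every such set of size at most three is good, because $\Lambda\subseteq\mathbb Z^T$ and the set has a maximal minor $\pm1$.

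The set $C(W_1)$ is a root system. Assume that $C(W_i)$ is the root system of $v_0,\dots,v_i$. We claim that

$$
x-z\in C(W_i)\quad\text{for all distinct }x,z\in X. \tag{3}
$$

Otherwise choose a violating pair for which $\operatorname{supp}x\cup\operatorname{supp}z$ is minimal. Let $F$ be the section with this support, and let $\dim F=k+1$.

*The case $k=1$.* The section $F\cap W_i$ is spanned by a root $\delta$. We show that any two of $x,z,\delta$ form a good set. This is clear under (H1) and (H3).

Under (H2), the only scaled circuits of $F$ are $\pm x,\pm z,\pm\delta$. Their lines are the zero sets of the coordinates that do not vanish on $F$, and they cut $F$ into six sectors. A lattice point in a sector is a sum of primitive vectors in that sector. These are circuits, because $D_j=C(W)$. So the two circuits bounding a sector generate $\Lambda\cap F$, and up to sign any two of $x,z,\delta$ bound a sector.

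In all three cases we obtain $z=\pm x\pm\delta$. Since $x_e,z_e>0$, we get $x-z=\pm\delta$, a contradiction.

*The case $k\ge2$.* As $x$ is a circuit, there are $k$ coordinates whose common zero set in $F$ is $\mathbb Rx$. Omitting one of them at a time gives two-dimensional sections $F_1,\dots,F_k$ containing $x$. Each $F_l\cap W_i$ is spanned by a root $\delta_l$, and $\delta_1,\dots,\delta_k$ is a basis of $F\cap W_i$.

Since $z$ is a circuit, there is an $f\in\operatorname{supp}\delta_l\setminus\operatorname{supp}z$, and necessarily $x_f\ne0$. The vectors of $F_l$ that vanish at $f$ form a line, spanned by some $y_l\in X\setminus\{x\}$. We have $y_l\ne z$, because $F$ is the smallest section containing $x$ and $z$. Thus $F$ contains $k+2$ elements of $X$, which is impossible under (H2).

Now assume (H1) or (H3). The pairs $x,y_l$ and $y_l,z$ have smaller joint support than $x,z$. By minimality, $x-y_l=\pm\delta_l$ and $y_l-z$ are roots. Their sum $x-z$ is neither zero nor a root, so
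$$x-z=v_a+v_{a'}-v_b-v_{b'},\qquad\{a,a'\}\cap\{b,b'\}=\emptyset .$$
Put $\alpha=v_a-v_{a'}$ and $\beta=v_b-v_{b'}$. The nonzero vectors among $x,z,\alpha,\beta$ are linearly independent circuits. They do not form a good set, because
$$\tfrac12(x-z+\alpha-\beta)=v_a-v_b\in\Lambda .$$
This is impossible under (H1).

Under (H3), it shows that $a,a',b,b'$ are distinct. Each $x-y_l$ is then one of the four roots $v_s-v_{s'}$ with $s\in\{a,a'\}$ and $s'\in\{b,b'\}$. The span of the vectors $x-y_l$ contains $x-z$, so they involve all four indices, and two of them have no index in common. After exchanging $b$ and $b'$ if necessary, $y=x-(v_a-v_b)$ and $y'=x-(v_{a'}-v_{b'})$ lie in $X$. Let $J$ be the $4\times4$ all-ones matrix and $Q=\frac12J-\mathrm{Id}$. Then $Q^2=\mathrm{Id}$ and
$$(x,\ z,\ \alpha,\ \beta)\,Q=(v_b-v_{a'},\ v_a-v_{b'},\ y,\ y').$$

Choose four goods on which $(x,z,\alpha,\beta)$ is a nonsingular matrix $M$, and let $M'=MQ$. Since $M+M'=\frac12MJ$ is integral, the vector $M\mathbf 1=M'\mathbf 1$ is even. By (H3), the nonsingular matrix $\operatorname{adj}M$ has entries in $\{0,\pm1\}$. Hence $M$ has rank three modulo 2, with kernel $\{0,\mathbf 1\}$. Modulo 2, the columns of $\operatorname{adj}M$ are nonzero and lie in this kernel, so all their entries are $\pm1$. The same holds for $\operatorname{adj}M'=\pm Q\operatorname{adj}M$.

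If $s$ and $Qs$ both lie in $\{\pm1\}^4$, then the entries of $s$ sum to $0$ or $\pm4$. Up to sign there are four such vectors, and they are orthogonal and of length 2. Therefore $|\det M|^3=|\det\operatorname{adj}M|=16$, which is impossible for an integer. This proves (3).

It remains to identify $X$. Fix $x\in X$. By (3), the vectors $z-x$ with $z\in X\setminus\{x\}$ are roots whose pairwise differences are roots. Two roots differ by a root only if they have the same first or the same second index. So all of them have the same first index, or all have the same second index. Replacing each $v_a$ by $-v_a$ if necessary, they have the form $v_s-v_a$ with fixed $s$. Put $v_{i+1}=x+v_s$. Then $X\subseteq\{v_{i+1}-v_a:a\le i\}$, with equality because $|X|\ge i+1$. Thus $C(W_{i+1})$ is a root system. $\square$

If $C(W)$ is a root system, we write the vectors of $W$ as $\sum_a\tau_av_a$ with $\sum_a\tau_a=0$, and put $\tau(S)=\sum_{a\in S}\tau_a$. A *split* is a partition of $\{0,\dots,r\}$ into two nonempty sides. Two splits are *compatible* if one of the four intersections of their sides is empty. The next lemma lets one participant represent all roots within a set of indices.

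**Lemma 5.** *Let $C(W)$ be a root system. Every coordinate that does not vanish on $W$ is a multiple of $\tau(S)$ for a side $S$ of a split, and these splits are pairwise compatible. For every set $P$ of indices, $W_P=\operatorname{span}\{v_a-v_b:a,b\in P\}$ is a section.*

*Proof.* Every section of $W$ is spanned by roots. It is therefore given by the equations $\tau(S)=0$, where $S$ runs through the classes of a partition of the indices. Two indices $a,b$ are in one class exactly if the section contains $v_a-v_b$, and the number of classes is the codimension plus one. For the zero set of one coordinate this gives a split. For the common zero set of two coordinates it gives at most three classes, which is compatibility.

Fix an index $a$, and let $S$ be a minimal side containing $a$ among these splits. Suppose that $b\in S\setminus\{a\}$, and take $b'\notin S$. Since $v_b-v_{b'}$ is a circuit, some coordinate vanishes on it but not on $v_b-v_a$. The split of this coordinate has a side $S'$ that contains $a$ but neither $b$ nor $b'$. Compatibility forces $S'\subsetneq S$, a contradiction. So every $\tau_a$ is a multiple of a coordinate, and $W_P=\{\tau:\tau_a=0\text{ for }a\notin P\}$ is a section. $\square$

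**Lemma 6.** *A 4-safe technology satisfies (a), (b) and (c).*

*Proof.* (a) Suppose that $Z_j$ is mixed. Its proper section $Z_j\cap K_0$ contains a circuit $g_0$ with $Bg_0\ne0$. Lemma 3 gives a connected two-dimensional section $W'$ with $W'\cap K_0=\mathbb Rg_0$. By Lemma 2, $W'$ contains two independent circuits $g_1,g_2\notin\mathbb Rg_0$. The group $\Gamma(\mathbb Rg_1)+\Gamma(\mathbb Rg_2)$ is countable, but its span contains the line $\mathbb RBg_0\subseteq\Gamma$. This contradicts Lemma 1.

Let $F$ be the sum of the discrete blocks. The group $\Gamma(F)=\mathbb ZD$ is countable, because on $F$ the output depends only on the integer variables. It is saturated, so it contains the subspace $V\cap\operatorname{span}D$. This subspace is therefore zero.

(b) We may assume $r_j\geq1$. Let $W$ be a core. By Lemma 4, $C(W)$ is a root system. We first show by induction on $|P|$ that $\Gamma(W_P)$ is generated by the roots within $P$. For distinct $a,b\in P$, the group $\Gamma(W_{P\setminus\{a\}})+\mathbb Z(v_a-v_b)$ is saturated by Lemmas 1 and 5. It spans $W_P$, so it equals $\Gamma(W_P)$.

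Let $\delta\in D_j$. Since $\Gamma(W)$ is saturated and spans $BZ_j$, the coefficients $\tau$ of $\delta$ are integers. Let $P$ and $P'$ be the sets on which they are positive and negative, and let $\mu$ be their sum over $P$. By Lemma 1, the group
$$H=\mathbb Z\delta+\Gamma(W_P)+\Gamma(W_{P'})$$
is saturated. For $a\in P$ and $b\in P'$ we have $\delta-\mu(v_a-v_b)\in W_P+W_{P'}$, so $v_a-v_b\in H$. The coefficient sum over $P$ is divisible by $\mu$ on $H$ and equals $1$ for $v_a-v_b$. Thus $\mu=1$, and $D_j=C(W)$.

(c) Regard each pair $\pm(v_a-v_b)$ in $D_j$ as an edge of a complete graph, with disjoint graphs for different blocks. For an edge set $Y$, let $H(Y)$ be the group it generates and let $\kappa(Y)$ be the number of its components that contain an edge. It suffices to show that every $H(Y)$ is saturated. Otherwise take a counterexample that minimizes first $\kappa(Y)$ and then $|Y|$. It is a forest.

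Suppose that each block contains at most two of these components. Then $H(Y)=\Gamma(F_1)+\Gamma(F_2)$, where each $F_i$ is a sum of sections $W_P$ from different blocks and hence a section. This contradicts Lemma 1.

So some block contains three components. Let $\delta$ be the edge at a leaf of the first, and let $a_1$ be its other end. Take nodes $a_2,a_3$ in the other two. By minimality, $H_0=H(Y\setminus\{\delta\})$ is saturated, and so $\delta\notin\operatorname{span}H_0$. Since $\Gamma\cap\operatorname{span}D=\mathbb ZD$ is generated by finitely many rational vectors, we obtain
$$(\Gamma\cap\operatorname{span}H(Y))/H_0\cong\mathbb Z .$$

Let $\eta$ be one of $v_{a_1}-v_{a_2}$, $v_{a_2}-v_{a_3}$ and $v_{a_3}-v_{a_1}$. Both $Y\cup\{\eta\}$ and $(Y\setminus\{\delta\})\cup\{\eta\}$ have smaller $\kappa$ than $Y$. Hence $H(Y)+\mathbb Z\eta$ and $H_0+\mathbb Z\eta$ are saturated. As $H(Y)$ is not, the first fact gives $\eta\in\operatorname{span}H(Y)$ and $\eta\notin H(Y)$. The second then shows that $\eta$ maps to $\pm1$ in the quotient. The three choices of $\eta$ sum to zero, but three odd numbers do not. $\square$

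For the converse we use M-convex sets. Let $S$ be a finite nonempty set of integer vectors with the following exchange property. For $\tau,\tau'\in S$ and $\tau_a>\tau'_a$, there is an index $b$ with $\tau_b<\tau'_b$ such that $\tau-e_a+e_b$ and $\tau'+e_a-e_b$ lie in $S$. Then $S$ contains all integer points of $\operatorname{conv}S$, and every edge of $\operatorname{conv}S$ is parallel to some $e_a-e_b$ (Fujishige 2005; Murota 2003, Chapter 4).

**Lemma 7.** *If (a), (b) and (c) hold, then every feasible market with real-valued separable convex costs has a competitive equilibrium.*

*Proof.* After translating by a feasible allocation, we have $b_n=0$ and $d=0$. Bounds and costs are separable, so we can split each participant into participants that use one block each.

A participant in a discrete block $Z_j$ has finitely many outputs, all in $\mathbb ZD_j$. Assign to each output its least cost and allow convex combinations. Minimizing total cost subject to (2) is now a problem with a real-valued convex objective over a nonempty polytope. It has an optimal solution and a multiplier $\pi$ for (2) (Rockafellar 1970, Corollary 28.2.2).

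At $\pi$, this solution is optimal for the continuous participants. The output of a discrete participant $n$ lies in $\operatorname{conv}S_n$, where $S_n$ is the set of its profit-maximizing outputs. By (a), the discrete outputs sum to zero. It thus suffices to show that a vertex $(y_n)$ of the nonempty polytope
$$\Big\{(y_n): y_n\in\operatorname{conv}S_n,\ \sum\nolimits_ny_n=0\Big\}$$
satisfies $y_n\in S_n$ for all discrete participants $n$.

We first verify the exchange property for $S_n$. Let $x,x'$ be optimal solutions whose outputs have coefficients $\tau,\tau'$ with $\tau_a>\tau_a'$. Write $x'-x$ as a sum of primitive vectors $g\sqsubseteq x'-x$. By (b), each $Bg$ is zero or a root $v_s-v_{s'}$, which we draw as an arc from $s'$ to $s$. More arcs leave $a$ than enter it, so there is a directed path from $a$ to some $b$ with $\tau_b<\tau'_b$.

Let $h$ be the sum of the primitive vectors on this path. The points $x+h$ and $x'-h$ are feasible and have the same total output as $x$ and $x'$. By separable convexity their total cost is no larger. Hence both are optimal, as required.

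Let $G_n$ be the smallest face of $\operatorname{conv}S_n$ containing $y_n$, and let $s_n$ be a vertex of $G_n$. The direction space of $G_n$ has a basis of roots from the block of $n$. Since $(y_n)$ is a vertex, these bases together are linearly independent. By (c), the vector $\sum_n(y_n-s_n)=-\sum_ns_n\in\mathbb ZD$ has integral coefficients with respect to them. So each $y_n$ is a lattice point of $\operatorname{conv}S_n$, and $y_n\in S_n$. $\square$

Lemmas 6 and 7 prove Theorem 1. The first statement of Theorem 2 is trivial for $r_j=0$. Otherwise it follows from $C(W)\subseteq D_j$ and Lemma 4 with (H2), since a root system of rank $r_j$ has $r_j(r_j+1)$ elements. The second statement follows from Theorem 1, because $K_0=\{0\}$ and root systems are unimodular.

We now show that a 3-safe technology need not be safe.

**Example 1** (Capacity and energy). A producer provides capacity $y$ and generates $p_t$ in three periods. The constraints are $p_t+s_t-y=0$ for $t=1,2,3$, all variables are integral, and the output is $(p_1,p_2,p_3,y)$. The matrix $A$ is totally unimodular, and the output identifies $K$ with $\mathbb Z^4$. Up to sign, the circuits are $(e_t,0)$ and $(\chi,1)$ with $\chi\in\{0,1\}^3$.

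Take four producers with $b_n=0$, all bounds $[0,1]$, and the sets of preferred periods $\emptyset$, $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. A producer pays one unit for $s_t$ in a preferred period and for $p_t$ in any other period. The demand $(1,1,1,2)$ is feasible, and it is half the sum of the four nonzero outputs of cost zero. As in Lemma 1, an equilibrium would have cost zero. This is impossible, since no two of the four sets partition $\{1,2,3\}$.

Now take any feasible market with three participants, and round its bounds inward to integers. Let $(x_n)$ be an optimal vertex of the LP-relaxation of the planner's problem, which minimizes total cost subject to (2). Let $F_n$ be the section of vectors that vanish where $x_n$ is at a bound. By total unimodularity, participant $n$ has an integral feasible point $x_n'\in x_n+F_n$. Since $(x_n)$ is a vertex, the map $(z_n)\mapsto\sum_nBz_n$ is injective on $F_1\times F_2\times F_3$. Moreover, $\sum_nB(x_n-x_n')\in\Gamma$. If $\sum_n\Gamma(F_n)$ is saturated, it follows that all $x_n$ are integral, and LP duality gives an equilibrium.

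It remains to check saturation. By total unimodularity, each $\Gamma(F_n)$ is generated by circuits. Suppose that some $F_n$ contains a circuit $(e_t,0)$. Modulo this vector, the circuits become zero or roots of the points
$$(0,0,0),\quad(-1,0,0),\quad(0,0,1),\quad(0,1,1).$$
This root system generates $\mathbb Z^3$, so the sum is saturated. Otherwise each $F_n$ has dimension at most one, and the sum is generated by at most three vectors $(\chi,1)$. Any three distinct vertices of the cube remain distinct on some two coordinates, which gives a minor $\pm1$. The sum is again saturated, and the technology is 3-safe.

## 3. A SPECIAL CASE: TOTALLY UNIMODULAR PARTICIPANTS WITH SEVERAL SHARED VARIABLES

In this section, $A$ is totally unimodular, all variables are integral, and $B$ selects $T$ distinct variables, the goods. We begin with the example of Hümbs, Martin, and Schewe (2022), extended to several shared arcs.

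**Example 2** (Flow). The participants solve integral minimum cost flow problems on a directed graph $G$, each with its own costs, arc bounds and node balances. On every arc of a set $S$, the total flow is prescribed and priced. We call $S$ *shareable* if this technology is safe.

For a totally unimodular matrix, the primitive vectors are the circuits with entries in $\{0,\pm1\}$ (Sturmfels 1996, Proposition 8.11). Thus $D$ consists of the nonzero restrictions of these circuits to the goods. We view $D$ as a matrix with $T$ rows. An *obstruction* is a submatrix that equals one of

$$
\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix} \tag{4}
$$

up to permutations and sign changes of rows and columns.

By Camion (1965), a $\{0,\pm1\}$-matrix that is not totally unimodular has a square submatrix with even row and column sums whose entries sum to 2 modulo 4. In order at most three, such a submatrix contains an obstruction. Hence a matrix $D$ without obstructions satisfies (H3). We also recall the following fact on splits.

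**Theorem 3** (Buneman (1971)). *For every family of pairwise compatible splits of a finite set of labels, there is a tree with the labels placed on its nodes such that every node of degree at most two has a label, and the edges induce exactly the given splits, each once.*

We say that a vector is a *path* in a directed tree if it is the signed incidence vector of a path, where arcs may be traversed in either direction.

**Lemma 8.** *Let $W$ be a core of $Z_j$ such that $C(W)$ is a root system. The goods that do not vanish on $Z_j$ are the arcs of a directed tree in which every root is a path. If $D$ has no obstruction, then $D_j=C(W)$.*

*Proof.* By Lemma 5, each of these goods equals $\pm\tau(S)$ on $W$ for a side $S$ of a split, and the splits are compatible. Take their tree from Theorem 3, with labels $0,\dots,r$. Different labels lie on different nodes, because $B$ is injective on $W$.

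For the first statement, subdivide each edge into one arc for each good that induces its split, and orient the arcs according to the signs. Then $v_a-v_b$ is the path from $a$ to $b$.

For the second statement we use the tree before subdivision. Let $\delta\in D_j$ have coefficients $\tau$. Consider the flow on the tree with supply $\tau_a$ at label $a$ and supply zero at unlabeled nodes. Its value on an edge is, up to sign, an entry of $\delta$, so it lies in $\{0,\pm1\}$.

Any two edges lie on a path between two leaves, and leaves are labeled. If the flow used the two edges in opposite directions along this path, then $\delta$ and the root of the path would give the first matrix in (4). In particular, at each node at most one edge carries entering flow and at most one carries leaving flow. So the flow consists of node-disjoint directed paths.

Suppose that there are two such paths. Choose edges $e$ and $g$ on different ones, and an edge $f$ without flow between them. Deleting $e,f,g$ leaves four subtrees in a row. Each contains a label, since a subtree whose nodes all have degree at least three is left by at least three edges. Let $a_0,\dots,a_3$ be such labels, in order. Orient $e,f,g$ along the row. On these edges, the paths from $a_0$ to $a_2$ and from $a_1$ to $a_3$ are $(1,1,0)$ and $(0,1,1)$, while $\delta$ is $\pm(1,0,1)$. This is the second matrix in (4).

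Hence the flow is a single path, and $\delta$ is a root. $\square$

**Theorem 4.** *Let $A$ be totally unimodular, let all variables be integral, and let the goods be distinct variables. Then the following statements are equivalent.*

1. *The technology is safe.*
2. *The goods are the arcs of a directed tree in which every vector of $D$ is a path.*
3. *The matrix $D$ has no obstruction.*

*Proof.* Different blocks involve disjoint sets of goods. If the technology is safe, then $D_j=C(W)$ is a root system for each block with $r_j\ge1$, by the proof of Lemma 6. Join the trees from Lemma 8 at a common node, and attach the remaining goods as pendant arcs. This gives statement 2.

Statement 2 says that $D$ is a network matrix. Network matrices are totally unimodular (Schrijver 1986, Chapter 19), so statement 3 follows.

Assume statement 3. By Lemma 4 with (H3) and Lemma 8, every $D_j$ is a root system. These systems involve disjoint sets of goods, so $D$ is unimodular. Since $K_0=\{0\}$, the technology is safe by Theorem 1. $\square$

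The circuits of an incidence matrix are the cycles of the graph, and an obstruction has at most three rows. This settles Example 2.

**Corollary 1.** *A set $S$ of arcs of $G$ is shareable if and only if every subset of at most three arcs is. This holds if and only if $S$ can be arranged as a directed tree in which the signed restriction of every cycle of $G$ to $S$ is a path or zero.*

For $|S|=1$ we recover the guarantee of Hümbs, Martin, and Schewe (2022). For $|S|=2$, all cycles through both arcs must give them the same relative orientation. This is the condition under which Gale and Politof (1981) show two arcs to be substitutes or complements; see also Murota and Shioura (2005).

Arcs with a common end node are always shareable, with a star as the tree. Pairs do not decide the general case, however. In the complete graph on four nodes, any two arcs of a triangle are shareable, while the three together give the second matrix in (4).

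## 4. APPLICATIONS TO POWER MARKETS

We apply the results to two types of models that Hümbs, Martin, and Schewe (2022) study computationally. Safety refers to all bounds and right-hand sides, so a technology that is not safe can still have equilibria in many instances.

**4.1. Scarf's example.** A type of plant with integral capacity $\gamma\ge1$ is described by $p+s-\gamma y=0$. Here $y$ is the integral number of plants, $p$ is the output, and $s$ is unused capacity. There is one block. If $p$ and $s$ are continuous, the block is mixed, and the technology is not safe.

If all variables are integral, the primitive vectors $(y,p,s)$ are $\pm(0,1,-1)$ and $\pm(1,k,\gamma-k)$ for $k=0,\dots,\gamma$. Thus $r=1$ and $|D|=2\gamma$. By Theorem 2, the technology is safe exactly if $\gamma=1$.

**4.2. Startups and minimum uptimes.** Let the output $y_t$ be the number of running plants of unit size, and let $y_t^+$ and $y_t^-$ count startups and shutdowns. All variables are integral, and
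$$y_t-y_{t-1}-y_t^++y_t^-=0\qquad(t=1,\dots,T),$$
with $y_0=0$. This is a flow problem in which every cycle meets the arcs $y_1,\dots,y_T$ in an interval. By Theorem 4 it is safe, with a path as the tree. By Theorem 1, this remains true for separable convex production and startup costs.

A minimum uptime of two periods adds the equations $y^+_{t-1}+y_t^++s_t-y_t=0$, with $y_0^+=0$ and integral slack $s_t$. For $T=3$, the following values of $(y;y^+)$ determine circuits:
$$(1,0,-1;\,1,-1,0),\quad(1,1,1;\,1,0,0),\quad(0,1,0;\,0,0,0),\quad(1,1,0;\,1,0,0).$$
The first three outputs are linearly independent, and the fourth is half their sum. So condition (c) fails, and the technology is not safe.

## 5. CONCLUSION

We have classified the rational mixed-integer technologies that guarantee linear prices for all linear costs, finite bounds, right-hand sides and feasible demands. Their continuous and discrete parts act on independent spaces of goods. Each discrete block is a system of substitutes up to a change of basis, and these systems together are unimodular. Four participants suffice to detect a failure, and sometimes four are needed. For totally unimodular integer participants whose goods are variables, a failure is also visible on three goods, which determines the shareable sets of arcs in a network.

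The necessity proofs use the freedom to choose bounds and right-hand sides. If these are restricted, as for a fixed fleet of power plants, the conditions of Theorem 1 remain sufficient, but further guarantees may exist.

## REFERENCES

- Baldwin, E. and P. Klemperer (2019). "Understanding preferences: 'demand types', and the existence of equilibrium with indivisibilities". In: *Econometrica* 87, pp. 867–932.
- Bernstein, D. I. and C. O'Neill (2017). "Unimodular hierarchical models and their Graver bases". arXiv: 1704.09018.
- Bikhchandani, S. and J. W. Mamer (1997). "Competitive equilibrium in an exchange economy with indivisibilities". In: *J. Econom. Theory* 74, pp. 385–413.
- Buneman, P. (1971). "The recovery of trees from measures of dissimilarity". In: *Mathematics in the Archaeological and Historical Sciences*. Edinburgh University Press, pp. 387–395.
- Camion, P. (1965). "Characterization of totally unimodular matrices". In: *Proc. Amer. Math. Soc.* 16, pp. 1068–1073.
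- Danilov, V., G. Koshevoy, and K. Murota (2001). "Discrete convexity and equilibria in economies with indivisible goods and money". In: *Math. Social Sci.* 41, pp. 251–273.
- Evans, J. R., J. J. Jarvis, and R. A. Duke (1977). "Graphic matroids and the multicommodity transportation problem". In: *Math. Programming* 13, pp. 323–328.
- Fujishige, S. (2005). *Submodular Functions and Optimization*. 2nd ed. Elsevier.
- Gale, D. and T. Politof (1981). "Substitutes and complements in network flow problems". In: *Discrete Appl. Math.* 3, pp. 175–186.
- Gul, F. and E. Stacchetti (1999). "Walrasian equilibrium with gross substitutes". In: *J. Econom. Theory* 87, pp. 95–124.
- Harks, T. (2019). "Pricing in resource allocation games based on Lagrangean duality and convexification". arXiv: 1907.01976.
- Heller, I. (1957). "On linear systems with integral valued solutions". In: *Pacific J. Math.* 7, pp. 1351–1364.
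- Hümbs, L., A. Martin, and L. Schewe (2022). "Exploiting complete linear descriptions for decentralized power market problems with integralities". In: *Math. Methods Oper. Res.*
- Jagadeesan, R. and A. Teytelboym (2024). "The economics of equilibrium with indivisible goods". arXiv: 2412.07946.
- Kelso, A. S. and V. P. Crawford (1982). "Job matching, coalition formation, and gross substitutes". In: *Econometrica* 50, pp. 1483–1504.
- Lang, X. and Z. Yang (2026). "Utility functions, competitive equilibrium, and indivisibility". arXiv: 2612.32975.
- Murota, K. (2003). *Discrete Convex Analysis*. SIAM.
- Murota, K. and A. Shioura (2005). "Substitutes and complements in network flows viewed as discrete convexity". In: *Discrete Optim.* 2, pp. 256–268.
- O'Neill, R. P. et al. (2005). "Efficient market-clearing prices in markets with nonconvexities". In: *European J. Oper. Res.* 164, pp. 269–285.
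- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Santos, F. and B. Sturmfels (2003). "Higher Lawrence configurations". In: *J. Combin. Theory Ser. A* 103, pp. 151–164.
- Scarf, H. (1994). "The allocation of resources in the presence of indivisibilities". In: *J. Econom. Perspectives* 8.4, pp. 111–128.
- Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
- Soun, Y. and K. Truemper (1980). "Single commodity representation of multicommodity networks". In: *SIAM J. Algebraic Discrete Methods* 1, pp. 348–358.
- Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. American Mathematical Society.
- Tran, N. M. and J. Yu (2019). "Product-mix auctions and tropical geometry". In: *Math. Oper. Res.* 44, pp. 1396–1411.
- Truemper, K. and Y. Soun (1979). "Minimal forbidden subgraphs of unimodular multicommodity networks". In: *Math. Oper. Res.* 4, pp. 379–389.
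- Tutte, W. T. (1958). "A homotopy theorem for matroids, I, II". In: *Trans. Amer. Math. Soc.* 88, pp. 144–174.
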